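\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{rem}{Remark}

\newcommand{\Ham}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\St}{St}

\title{Integral action of port-Hamiltonian systems with unknown damping\\ under magnitude and rate limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global rejection of constant matched disturbances in port-Hamiltonian systems with unknown damping, when the input is confined to a compact convex set and to an arbitrarily small rate. The plant is assumed to be detectable, with a radially unbounded Hamiltonian and a growth condition on its output, and the disturbance lies in the interior of the input set. If any state-dependent bound on the actuated damping is known, a smooth controller yields a globally asymptotically stable port-Hamiltonian closed loop. If no bound is known, global convergence can be achieved for the whole class of plants if and only if there are at most three inputs. More generally, with $m$ inputs and an $\alpha$-H\"older limit in place of the rate limit, the condition is $\alpha(m-1)\le2$. For plants of relative degree one, the number of inputs is unrestricted. The controllers that use no damping bound are sampled and have growing memory.
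\end{abstract}

\section{Introduction}

Energy-shaping methods such as interconnection and damping assignment passivity-based control (IDA-PBC) stabilise a nonlinear plant by giving it the form of a port-Hamiltonian (pH) system whose energy is least at the target \citep{OG}. A constant disturbance displaces the equilibrium, and integral action is added to restore it. Designs that retain the pH form were given by \citet{DJ}, \citet{OR} and \citet{F17,F20}. Richer disturbance models have since been treated by \citet{FWO} and \citet{Ha,Hb}.

The damping is often the least well known part of such a model. \citet{F18} showed that a constant upper bound on its actuated block is enough to design the integral action. Their controller does not limit the magnitude or the rate of the input, and its gain increases with the bound. Actuator limits have been addressed for other classes of plants. \citet{ZR} obtain global PID-type regulation of manipulators with bounded inputs. \citet{VLPW} confine an integrator to a convex set, assuming incremental passivity and a strictly monotone steady-state map, which excludes mechanical systems with velocity output. Magnitude and rate limits are handled in model reference adaptive control by \citet{Le} and \citet{YF}; the global result of the latter is for input-to-state stable plants. We know of no global result under both limits for pH systems that are merely detectable.

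In this paper the result of \citet{F18} is extended to inputs that are limited in both magnitude and rate, and we determine when its damping bound can be dropped. The global results assume detectability and a radially unbounded Hamiltonian, as in that work. The limits add two requirements: the disturbance must be interior to the input set, and the output must satisfy a growth condition. Under these hypotheses we prove the following.
\begin{itemize}
\item Given any state-dependent bound on the actuated damping, a smooth controller with $2m$ states respects the limits, retains the pH form and is globally asymptotically stabilising (Propositions~\ref{p:form} and~\ref{p:stab}).
\item Given no information on the damping or interconnection matrices, a sampled controller respects the limits and gives global convergence, provided that $m\le3$ or that the plant has relative degree one (Propositions~\ref{p:A} and~\ref{p:B}).
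\item For every $m\ge4$ there is a plant, known exactly except for its damping, for which no deterministic rate-limited controller succeeds (Proposition~\ref{p:neg}).
\end{itemize}
The threshold $m=3$ is the case $\alpha=1$ of an exact condition, $\alpha(m-1)\le2$, for $\alpha$-H\"older inputs.

\medskip
\noindent{\bf Notation.} Gradients are column vectors, $|\cdot|$ is the Euclidean norm, $\norm{x}_K^2=x^\top Kx$, and $\mathbb{B}$ is the closed unit ball of $\R^m$. The nearest-point projection onto a compact convex set $C$ is $P_C$. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem formulation}

The plant is
\begin{equation}\label{plant}
\dot x=[J(x)-R(x)]\nabla\Ham+G(u-d),\qquad y=G^\top\nabla\Ham,\qquad G=\begin{bmatrix}I_m\\0\end{bmatrix},
\end{equation}
where $x=\col(x_a,x_u)\in\R^n$, $x_a,u,y\in\R^m$, and $d$ is an unknown constant. The Hamiltonian $\Ham$ and the matrix $J=-J^\top$ are smooth. The matrix $R=R^\top\ge0$ is locally Lipschitz and unknown. Blocks are indexed by $a$ and $u$, so that $R_{aa}=G^\top RG$. The target $x^\star$ is a strict local minimum of $\Ham$, with $\Ham(x^\star)=0$.

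Fix a compact convex set $U\subset\R^m$ with non-empty interior and diameter $D$, and fix $\varepsilon>0$ and $\alpha\in(0,1]$. The input must satisfy
\begin{equation}\label{lim}
u(t)\in U,\qquad |u(t)-u(t')|\le\varepsilon|t-t'|^\alpha\qquad\text{for all }t,t'\ge0.
\end{equation}
The case $\alpha=1$ is the usual rate limit. It is the most demanding case, because a $U$-valued input with Lipschitz constant $L$ satisfies \eqref{lim} with $\varepsilon=D^{1-\alpha}L^\alpha$.

If $x(t)\to x^\star$, then the time average of $u$ tends to $d$, so $d\in U$ is necessary. We assume throughout that $d\in\inter U$.

A \emph{controller} is any deterministic, non-anticipating rule that produces an input satisfying \eqref{lim} from the past of the state. It may be time-varying or discontinuous and may have unlimited memory. We ask only that it be well posed. That is, if from some instant the state is generated by $\dot x=F(t,x)+Gu$ with $F$ locally Lipschitz, the loop can be solved forward for as long as $x$ remains in a compact subset of the domain of $F$.

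\medskip
\noindent\textbf{Problem statement:} Find a controller, independent of $R$ and $d$, such that $x(t)\to x^\star$ and $u(t)\to d$ for every $x(0)\in\R^n$ and every $d\in\inter U$.

\begin{assum}\label{a:det}
$\Ham$ is radially unbounded, and every solution of \eqref{plant} with $u\equiv d$, $y\equiv0$ and $R\nabla\Ham\equiv0$ converges to $x^\star$.
\end{assum}

The second part holds whenever $y$ is detectable for the undisturbed plant. Under Assumption~\ref{a:det}, $x^\star$ is the only critical point of $\Ham$, and therefore $\Ham>0$ elsewhere.

Let $\Phi:\R\to\R$ be smooth, with $\Phi(0)=0$, $\Phi'>0$ and $\Phi(h)\to\infty$ as $h\to\infty$. The reweighted energy $E=\Phi(\Ham)$ and output $\bar y=\Phi'(\Ham)y$ satisfy
\begin{equation}\label{bal}
\dot E=-\Phi'(\Ham)\norm{\nabla\Ham}_R^2+\bar y^\top(u-d).
\end{equation}

\begin{assum}\label{a:gr}
A function $\Phi$ as above is known for which $|\bar y|\le1$ on $\R^n$.
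\end{assum}

For example, if $\Ham\ge0$ and $|y|\le c(1+\Ham)$, take $\Phi(h)=c^{-1}\log(1+h)$ for $h\ge0$. The remark at the end of Section~\ref{s:main} shows that a rate limit makes some growth condition necessary.

\section{Previous work}

For unconstrained inputs, \citet{F18} proposed the control law
\begin{equation}\label{old}
\begin{split}
u&=-(J_{aa}+D_{c_1}+D_{c_2}+D_{c_3})y-(D_{c_1}+D_{c_3})K_i(x_a-x_c),\\
\dot x_c&=-(D_{c_2}+D_{c_3})y+J_{au}\nabla_{x_u}\Ham,
\end{split}
\end{equation}
with constant positive definite gains such that
\begin{equation}\label{oldbound}
R_{aa}(x)<3D_{c_3}\qquad\text{for all }x.
\end{equation}
In the coordinates $(x,x_a-x_c)$ the closed loop is a pH system whose dissipation matrix is not symmetric but has a non-negative quadratic form. Its equilibrium is stable. It is asymptotically stable under detectability, and globally so if $\Ham$ is also radially unbounded.

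In \eqref{old} the unknown damping is dominated by a gain that acts directly on $u$, and this cannot be done under \eqref{lim}. Our first design keeps the coordinate $x_a-x_c$ and the non-symmetric dissipation matrix, but moves the gain into a filter inside the controller. An update driven by the passive output plus a filter state also appears in \citet{Hb}, for a known plant and an unconstrained input. Reweighting a storage function is a standard device \citep{ST}, and the function $\Lambda$ used below to parametrise $U$ comes from the theory of exponential families \citep[see][]{BE}.

The designs that use no damping bound keep an estimate inside the set of parameters that are consistent with the data. This idea goes back to Yakubovich's method of recursive goal inequalities. It was developed for nonlinear control by \citet{Ho}, who select the estimate by projection or by the Steiner point. The telescoping bound on the movement of the Steiner point is due to \citet{Bu}, and we also use the anchored iteration of \citet{Hal}. The estimates on spherical caps are classical; compare \citet{Br}.

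\section{Main result}\label{s:main}

\subsection{Damping with a known state-dependent bound}

For a gain $\nu>0$, define
\[
\Lambda(\xi)=\log\int_Ue^{\xi^\top\theta}\,d\theta,\qquad S(w_c)=\nu\Big(\sqrt{1+|w_c|^2}-1\Big),\qquad \phi(x)=\nu\Phi'(\Ham(x)).
\]
The gradient and Hessian of $\Lambda$ are the mean and covariance of the density on $U$ proportional to $e^{\xi^\top\theta}$. Hence $\nabla\Lambda\in U$ and $0<\nabla^2\Lambda\le D^2I$.

Choose $\varrho>0$ with $d+2\varrho\mathbb{B}\subset U$. Integrating only over the part of this ball where $\xi^\top(\theta-d)\ge\varrho|\xi|$ gives $\Lambda(\xi)-d^\top\xi\ge\varrho|\xi|-c$. This strictly convex function is thus radially unbounded. Its minimiser $\xi^\star$ is the only solution of $\nabla\Lambda(\xi)=d$.

\begin{prop}\label{p:form}
Let $\kappa$ be a smooth scalar function, and connect \eqref{plant} to
\begin{equation}\label{new}
\begin{split}
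u&=\nabla\Lambda(\xi),\\
\dot\xi&=-\nu\bar y-\nabla S(x_a-x_c),\\
\dot x_c&=G^\top J\nabla\Ham+\kappa(x)\nabla S(x_a-x_c).
\end{split}
\end{equation}
With $w_c=x_a-x_c$ and $w=\col(x,\xi,w_c)$, the closed loop is $\dot w=(\mathcal{J}-\mathcal{R})\nabla\W$, where
\[
\mathcal{J}=\begin{bmatrix}\phi^{-1}J&G&0\\-G^\top&0&-I\\0&I&0\end{bmatrix},\qquad
\mathcal{R}=\begin{bmatrix}\phi^{-1}R&0&0\\0&0&0\\\phi^{-1}G^\top R&0&\kappa I\end{bmatrix},
\]
\[
\W=\nu E(x)+\Lambda(\xi)-\Lambda(\xi^\star)-d^\top(\xi-\xi^\star)+S(w_c).
\]
The point $w^\star=(x^\star,\xi^\star,0)$ is an equilibrium.
\end{prop}

\begin{proof}
We have $\nabla\W=\col(\phi\nabla\Ham,\,u-d,\,\nabla S)$. The first two rows are therefore \eqref{plant} and the equation for $\xi$. The third row is
\begin{equation}\label{wc}
\dot w_c=\dot x_a-\dot x_c=-G^\top R\nabla\Ham+(u-d)-\kappa\nabla S.
\end{equation}
Finally, $\nabla\W(w^\star)=0$.
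\end{proof}

The constant bound \eqref{oldbound} is now replaced by one of arbitrary growth.

\begin{assum}\label{a:r}
A smooth function $r$ is known such that $R_{aa}(x)\le r(x)I$ for all $x$.
\end{assum}

\begin{prop}\label{p:stab}
Let Assumption~\ref{a:r} hold and take $\kappa=1+r/(4\phi)$ in \eqref{new}. For every $\nu>0$:
\begin{enumerate}[label=(\roman*)]
\item $\mathcal{R}+\mathcal{R}^\top\ge0$, the equilibrium $w^\star$ is stable, and $u(t)\in U$.
\item If the detectability condition in Assumption~\ref{a:det} holds for solutions that stay near $x^\star$, then $w^\star$ is asymptotically stable. Under Assumption~\ref{a:det}, it is globally asymptotically stable.
\item Under Assumption~\ref{a:gr}, $|\dot u|\le2\nu D^2$. Hence \eqref{lim} holds along all solutions if $\nu$ is small enough.
\end{enumerate}
\end{prop}

\begin{proof}
For any vector $e=\col(e_1,e_2,e_3)$, completing the square gives
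\[
e^\top\mathcal{R}e=\phi^{-1}\norm{e_1+\tfrac12Ge_3}_R^2+e_3^\top\Big(\kappa I-\frac{R_{aa}}{4\phi}\Big)e_3
\ \ge\ \phi^{-1}\norm{e_1+\tfrac12Ge_3}_R^2+|e_3|^2.
\]
Thus $\dot\W\le0$. As $\W$ is positive definite near $w^\star$, (i) follows.

Along a solution with $\dot\W\equiv0$, the same inequality gives $w_c\equiv0$ and $R\nabla\Ham\equiv0$. Then \eqref{wc} gives $u\equiv d$. So $\xi\equiv\xi^\star$, and the equation for $\xi$ gives $y\equiv0$. By detectability $x\to x^\star$. Since $\Ham$ is constant along this solution, $\Ham\equiv0$ and $x\equiv x^\star$. LaSalle's principle now gives (ii), because $\W$ is radially unbounded under Assumption~\ref{a:det}.

For (iii), note that $|\dot\xi|\le2\nu$ and $\dot u=\nabla^2\Lambda\,\dot\xi$.
\end{proof}

Parts (i) and (ii) need no growth condition, as one may take $\Phi(h)=h$. With $\Lambda=\frac12|\xi|^2$, their proof also covers $U=\R^m$ and arbitrary $d$. The conclusions of \citet{F18} are thus recovered under a weaker damping assumption, at the cost of $m$ more controller states.

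\subsection{Damping with no known bound}

Assumption~\ref{a:r} is now dropped, and Assumptions~\ref{a:det} and~\ref{a:gr} are in force. The next controller uses only the signals $E$ and $\bar y$. It discards the values of $d$ that contradict \eqref{bal}, and steers the input among those that remain.

Put $\lambda=\min\{1,\varepsilon/8\}$, $\tau_k=1/(k+1)$ and $\sigma_k=\sum_{0\le i<k}\tau_i$. Start with $s_0=0$, $C_{-1}=C_0=U$ and any $v_0\in U$. At time $s_k$, select a point $v_{k+1}\in C_k$ by one of the two rules given below, and set
\begin{equation}\label{times}
s_{k+1}=\max\Big\{s_k+\tau_k,\ \max_{0\le i\le k}\Big[s_i+\big(|v_{k+1}-v_i|/\lambda\big)^{1/\alpha}\Big]\Big\},\qquad T_k=s_{k+1}-s_k.
\end{equation}
On $[s_k,s_{k+1}]$, let $v(t)$ interpolate linearly from $v_k$ to $v_{k+1}$, and apply
\begin{equation}\label{samp}
u=v+\mu(v)\omega,\qquad\dot\omega=-\omega-\mu(v)\bar y,\qquad\omega(0)=0,
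\end{equation}
where $\mu(v)=\lambda\min\{1,\dist(v,\partial U)\}$. At time $s_{k+1}$, update
\begin{equation}\label{cut}
C_{k+1}=\Big\{\theta\in C_k:\ E(x(s_{k+1}))-E(x(s_k))\le\int_{s_k}^{s_{k+1}}\bar y^\top(u-\theta)\,dt\Big\}.
\end{equation}
The sets $C_k$ are compact, convex and nested, and by \eqref{bal} they all contain $d$. (On data not generated by \eqref{plant}, an update that would empty the set is skipped.)

Call $(\hat x,\hat v)$ a \emph{limit pair} if it is the limit of $(x,v)(t_j+\cdot)$, uniformly on compact subsets of $[0,\infty)$, for some sequence $t_j\to\infty$.

\begin{lem}\label{lem}
For any selection rule, the closed-loop solution exists for all $t\ge0$ and satisfies \eqref{lim}. Suppose in addition that
\begin{equation}\label{sum}
\sum_kT_k^{1+\alpha}<\infty.
\end{equation}
Then:
\begin{enumerate}[label=(\roman*)]
\item Every sequence $t_j\to\infty$ has a subsequence that defines a limit pair, and $\hat x$ solves \eqref{plant} with input $\hat v$.
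\item If $\hat v$ takes its values in $\inter U$, then $y\equiv0$ and $R\nabla\Ham\equiv0$ along $\hat x$.
\item If some limit pair has $\hat v\equiv d$, then $x(t)\to x^\star$ and $u(t)\to d$.
\end{enumerate}
\end{lem}

\begin{proof}
From \eqref{samp}, $|\omega|\le\lambda$ and $|\dot\omega|\le2\lambda$. Hence $|u-v|\le\dist(v,\partial U)$, so that $u\in U$, and $\omega$ is $\alpha$-H\"older with constant $2\lambda$.

By \eqref{times}, $|v(t)-v(t')|\le\lambda|t-t'|^\alpha$ when $t$ and $t'$ are sampling instants. The same then holds when they lie in one sampling interval. So $v$ is $\alpha$-H\"older with constant $3\lambda$. As $\mu$ is $\lambda$-Lipschitz and bounded by $\lambda$, the H\"older constant of $u$ is at most $3\lambda(1+\lambda^2)+2\lambda^2\le\varepsilon$. The solution is global because $\dot E\le D$ and $s_k\ge\sigma_k\to\infty$.

Let $V_k=E(x(s_k))+\frac12|\omega(s_k)|^2\ge0$. Since $v_{k+2}\in C_{k+1}$, the inequality in \eqref{cut} holds for $\theta=v_{k+2}$. Add to it the integral of $\frac{d}{dt}\frac12|\omega|^2=-|\omega|^2-\mu\bar y^\top\omega$. This gives
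\[
V_{k+1}-V_k+\int_{s_k}^{s_{k+1}}|\omega|^2dt\le\int_{s_k}^{s_{k+1}}\bar y^\top(v-v_{k+2})\,dt\le\lambda T_k\big(T_k^\alpha+T_{k+1}^\alpha\big).
\]
By \eqref{sum} the right side is summable. So $V_k$ converges and $\omega$ is square integrable. Being Lipschitz, $\omega$ tends to zero, and hence $E(x(s_k))$ has a limit $E_\infty$. For $t\in[s_k,s_{k+1}]$, the bound $\dot E\le D$ gives
\[
E(x(s_{k+1}))-DT_k\le E(x(t))\le E(x(s_k))+DT_k.
\]
As $T_k\to0$, it follows that $E(x(t))\to E_\infty$. In particular $x$ and $\dot x$ are bounded. The Arzel\`a--Ascoli theorem and $u-v\to0$ now give (i).

Passing to the limit in the integral form of the equation for $\omega$ gives $\mu(\hat v)\bar y(\hat x)\equiv0$. If $\hat v$ stays in $\inter U$, then $y(\hat x)\equiv0$. Since $E(\hat x)\equiv E_\infty$, \eqref{bal} gives the rest of (ii).

If $\hat v\equiv d$, then $\hat x\to x^\star$ by (ii) and Assumption~\ref{a:det}. So $E_\infty=0$ and $x(t)\to x^\star$. Every limit pair then has $\hat x\equiv x^\star$, which by \eqref{plant} forces $\hat v\equiv d$. Hence $v$ and $u$ tend to $d$.
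\end{proof}

The first selection rule searches the consistent set slowly. Let $b_0,b_1,\dots$ be a dense sequence in $U$. Choose $\gamma\in(0,1]$ such that $\gamma Dt\le\frac\lambda2t^\alpha$ for $0\le t\le(D/\lambda)^{1/\alpha}$, and set
\begin{equation}\label{ruleA}
v_{k+1}=P_{C_k}\big((1-\gamma\tau_k)v_k+\gamma\tau_kb_j\big),\qquad j=\lfloor\sqrt{\sigma_k}\rfloor.
\end{equation}

\begin{prop}\label{p:A}
Let Assumptions~\ref{a:det} and~\ref{a:gr} hold, and let $\alpha(m-1)\le2$. Then the controller \eqref{times}--\eqref{cut}, \eqref{ruleA} satisfies \eqref{lim} and gives $x(t)\to x^\star$, $u(t)\to d$ for all $x(0)\in\R^n$, $v_0\in U$ and $d\in\inter U$.
\end{prop}

\begin{proof}
Put $p=1+1/\alpha$, so that the hypothesis reads $p\ge(m+1)/2$. The volumes $\Psi_k=\operatorname{vol}(C_k+D\mathbb{B})$ are positive and non-increasing in $k$.

\emph{Step 1: a deep cut removes volume.} Let $0\le i\le k$ and $h=\dist(v_i,C_k)\le D$. We claim that
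\begin{equation}\label{cap}
h^p\le c\,(\Psi_{i-1}-\Psi_k).
\end{equation}
Suppose $h>0$ and let $\mathbf n=(v_i-P_{C_k}v_i)/h$. The set $C_k+D\mathbb{B}$ lies in the half-space $\mathbf n^\top(\theta-v_i)\le D-h$. The larger set $C_{i-1}+D\mathbb{B}$ contains the ball $v_i+D\mathbb{B}$. The cap of this ball beyond the half-space contains a cone of height $h$ and base radius $\sqrt{2Dh-h^2}\ge\sqrt{Dh}$. Hence $\Psi_{i-1}-\Psi_k\ge ch^{(m+1)/2}$, and \eqref{cap} follows from $h\le D$.

\emph{Step 2: proof of \eqref{sum}.} Suppose $T_k>\tau_k$. By \eqref{times} there is $i\le k$ such that $L=s_{k+1}-s_i$ satisfies $\lambda L^\alpha=|v_{k+1}-v_i|\le D$. Let $h=\dist(v_i,C_k)$ and $\theta=P_{C_k}v_i$. For $i\le l\le k$ we have $\theta\in C_l$. Projections are non-expansive, so $|v_{l+1}-\theta|\le|v_l-\theta|+\gamma D\tau_l$. Since $\sum_{l=i}^k\tau_l\le L$,
\[
\lambda L^\alpha=|v_{k+1}-v_i|\le2h+\gamma DL\le2h+\tfrac\lambda2L^\alpha.
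\]
Together with \eqref{cap}, this gives a constant $c_1$, independent of $i$ and $k$, such that
\begin{equation}\label{block}
\sum_{l=i}^kT_l^{1+\alpha}\le L^{1+\alpha}\le(4h/\lambda)^p\le c_1(\Psi_{i-1}-\Psi_k).
\end{equation}
It follows by strong induction on $k\ge-1$ that
\[
\sum_{l=0}^kT_l^{1+\alpha}\le\sum_{l=0}^k\tau_l^{1+\alpha}+c_1(\Psi_{-1}-\Psi_k).
\]
Indeed, if $T_k=\tau_k$, use the case $k-1$; otherwise, add \eqref{block} to the case $i-1$. The right side is bounded, so \eqref{sum} holds.

\emph{Step 3: the search dwells near $d$.} Since $d\in C_k$, rule \eqref{ruleA} gives
\[
|v_{k+1}-d|\le(1-\gamma\tau_k)|v_k-d|+\gamma\tau_k|b_j-d|\qquad\text{if }j^2\le\sigma_k<(j+1)^2.
\]
The first such index has $\sigma_k\le j^2+1$. Iterating from it yields
\[
|v_k-d|\le|b_j-d|+De^{-\gamma(j-1)}\qquad\text{if }j^2+j\le\sigma_k<(j+1)^2.
\]
The corresponding instants $s_k$ span a time interval of length at least $j-1$, on which $v(t)$ obeys the same bound. Let $j\to\infty$ along a subsequence with $b_j\to d$. This produces a limit pair with $\hat v\equiv d$, and Lemma~\ref{lem}(iii) applies.
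\end{proof}

For plants of relative degree one, a full search is unnecessary, and this removes the restriction on $m$. Let $h_C(z)=\max_{\theta\in C}\theta^\top z$ and let $\rho$ be the standard Gaussian density on $\R^m$. Define the shifted Steiner point
\begin{equation}\label{St}
\St(C,\zeta)=\int\nabla h_C(z)\,\rho(z-\zeta)\,dz=\int h_C(z)(z-\zeta)\,\rho(z-\zeta)\,dz.
\end{equation}
The two expressions agree by integration by parts. For almost every $z$, the gradient $\nabla h_C(z)$ is the point of $C$ that maximises $\theta^\top z$. Hence $\St(C,\zeta)\in C$.

Let $\zeta(t)$ be the periodic path of speed $\lambda/D$ that, for $i=1,\dots,m$ in turn, travels straight from $0$ to the $i$th unit vector and back, twice in succession. The second selection rule is
\begin{equation}\label{ruleB}
v_{k+1}=\St\big(C_k,\zeta(\sigma_{k+1})\big).
\end{equation}

\begin{prop}\label{p:B}
Let Assumptions~\ref{a:det} and~\ref{a:gr} hold, and let $G^\top\nabla^2\Ham\,G$ be invertible wherever $y=0$. Then, for any $m$ and for $\alpha=1$, the conclusions of Proposition~\ref{p:A} hold with \eqref{ruleB} in place of \eqref{ruleA}.
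\end{prop}

\begin{proof}
The map $\St(C,\cdot)$ is smooth. For any $\theta\in C$ its Jacobian is
\[
\partial_\zeta\St(C,\zeta)=\int(\nabla h_C(z)-\theta)(z-\zeta)^\top\rho(z-\zeta)\,dz,
\]
which has norm at most $D$ when $C\subset U$. Since $z^\top\nabla h_C(z)=h_C(z)$,
\begin{equation}\label{trace}
\operatorname{tr}\partial_\zeta\St(C,0)=\tfrac12\int\big(h_C(z)+h_C(-z)\big)\rho(z)\,dz.
\end{equation}
This is positive unless $C$ is a single point.

Let $C_\infty=\bigcap_kC_k$ and $g(z)=\max_{|\zeta|\le1}|z-\zeta|\rho(z-\zeta)$, and put $\Theta_k=\int h_{C_k}g\,dz$ for $k\le\infty$. The functions $h_{C_k}$ decrease to $h_{C_\infty}$, so $\Theta_k$ decreases to the finite number $\Theta_\infty$. The second expression in \eqref{St} gives
\begin{equation}\label{move}
|\St(C_i,\zeta)-\St(C_k,\zeta)|\le\Theta_i-\Theta_k\qquad(i\le k\le\infty,\ |\zeta|\le1).
\end{equation}
Hence $|v_{k+1}-v_k|\le\lambda\tau_k+\Theta_{k-1}-\Theta_k$ for $k\ge1$.

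For $\alpha=1$, the triangle inequality shows that the inner maximum in \eqref{times} is attained at $i=k$. Therefore $0\le T_k-\tau_k\le(\Theta_{k-1}-\Theta_k)/\lambda$ for $k\ge1$. It follows that \eqref{sum} holds and that $s_k-\sigma_k$ has a finite limit $\bar s$. By \eqref{move},
\[
v(t)-\St\big(C_\infty,\zeta(t-\bar s)\big)\to0.
\]
Taking $t_j-\bar s$ to be multiples of the period of $\zeta$, we obtain a limit pair with $\hat v(t)=\St(C_\infty,\zeta(t))$.

We check that $\hat v(t)\in\inter U$. Otherwise there is a unit vector $\mathbf n$ with $\mathbf n^\top\hat v(t)=h_U(\mathbf n)$. By \eqref{St}, $\mathbf n^\top\nabla h_{C_\infty}(z)=h_U(\mathbf n)$ for almost every $z$. But $z^\top\nabla h_{C_\infty}(z)\ge z^\top d$, because $d\in C_\infty$. Letting $z\to-\mathbf n$ gives $\mathbf n^\top d\ge h_U(\mathbf n)$, which contradicts $d\in\inter U$.

By Lemma~\ref{lem}(ii), $y\equiv0$ and $R\nabla\Ham\equiv0$ along $\hat x$. Differentiating $y(\hat x)\equiv0$ gives
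\[
\hat v=d-\big[(G^\top\nabla^2\Ham\,G)^{-1}G^\top\nabla^2\Ham\,J\nabla\Ham\big](\hat x),
\]
so $\hat v$ is continuously differentiable. On the other hand, between the two excursions of $\zeta$ along the $i$th axis, the derivative of $\hat v$ jumps by $2\lambda/D$ times the $i$th column of $\partial_\zeta\St(C_\infty,0)$. All these columns must vanish. By \eqref{trace}, $C_\infty=\{d\}$. Thus $\hat v\equiv d$, and Lemma~\ref{lem}(iii) applies.
\end{proof}

Propositions~\ref{p:A} and~\ref{p:B} assert global convergence, not Lyapunov stability or a pH closed loop. Their controllers use exact measurements, store a growing list of inequalities and have sampling periods that tend to zero.

\subsection{When a bound cannot be dispensed with}

The restriction on $m$ in Proposition~\ref{p:A} is shared by every controller, even one that measures the whole state and knows $J$ and $\Ham$.

\begin{prop}\label{p:neg}
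Let $\alpha(m-1)>2$, and let $U$ and $\varepsilon$ be arbitrary. There are smooth $J$ and $\Ham$ on $\R^{m+2}$, with $\Ham$ radially unbounded and $|y|\le2$, and an initial state, with the following property. For every controller there are a locally Lipschitz $R=R^\top\ge0$ and $d\in\inter U$ such that:
\begin{enumerate}[label=(\roman*)]
\item $x^\star$ is globally asymptotically stable for \eqref{plant} with $u\equiv d$, so that Assumptions~\ref{a:det} and~\ref{a:gr} hold;
\item the closed loop has a solution from that initial state which does not converge to $x^\star$.
\end{enumerate}
\end{prop}

\begin{proof}
The plant will imitate a sequence of disturbances $d_j$. If the controller never moves towards $d_j$, then $d_j$ is the true disturbance and the state remains stuck. Each time it does move, the plant absorbs energy before the input can be withdrawn.

After translating $u$ and $d$ by a common vector, assume $2a\mathbb{B}\subset\inter U$ with $0<a\le\frac14$.

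\emph{Step 1: the candidate disturbances.} Put $p=1+1/\alpha$. By hypothesis $p-\frac{m-1}2<1$, so there is $\vartheta>1$ with $\vartheta(p-\frac{m-1}2)\le1$. Let $\delta_l=cl^{-\vartheta}$ for $l\ge1$, normalised so that $\sum_l\delta_l=a$.

On the sphere about $0$ of radius $\varrho_l=a+\sum_{i\ge l}\delta_i$, take a maximal $\sqrt{\delta_l}$-separated set. It has at least $c\delta_l^{-(m-1)/2}$ points. List all these points as $d_1,d_2,\dots$, outer spheres first. If $d_j$ lies on the $l$th sphere, put
\[
\eta_j=\delta_l,\qquad\mathbf n_j=d_j/|d_j|,\qquad\mathcal{D}_j=\{0\}\cup\{d_k:k>j\}.
\]
Then
\begin{equation}\label{sep}
\mathbf n_j^\top(d_j-\theta)\ge\eta_j\quad(\theta\in\mathcal{D}_j),\qquad\qquad\sum_j\eta_j^p\ge c\sum_l\delta_l^{\,p-(m-1)/2}=\infty.
\end{equation}
For the first inequality, if $\theta$ is on the same sphere as $d_j$, the left side equals $|d_j-\theta|^2/(2\varrho_l)\ge\delta_l$. Otherwise $|\theta|\le\varrho_l-\delta_l$.

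\emph{Step 2: the known part of the plant.} Write $x=(x_a,q,z)$ with $q,z\in\R$. Let $K(x_a)=K_0(|x_a|)$, where $K_0$ is smooth, $K_0=0$ on $[0,D]$, $0\le K_0'\le1$, and $K_0'=1$ on $[2D,\infty)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and equal to $0$ outside $(-1,1)$. Define $J_{aa}=0$, $J_{uu}=0$ and
\[
\Ham=K(x_a)+\frac{q^2+z^2}2+\chi(q)\frac{|x_a|^2}{1+|x_a|^2},\qquad
J_{au}=\begin{bmatrix}-\dfrac{1-\chi(q)}{q}\,x_a&0\end{bmatrix}.
\]
Then $\Ham$ is positive definite and radially unbounded, and $|y|\le2$. If $y=0$, then $x_a=0$ or $\chi(q)=\chi'(q)=0$, and in both cases $\partial\Ham/\partial q=q$. So $x^\star=0$ is the only critical point.

For $q\ge1$ we have $y=\nabla K$ and $\Ham=N+z^2/2$, where $N=K+q^2/2$. If also $|x_a|\le D$, then
\begin{equation}\label{flat}
y=0,\qquad J\nabla\Ham=\col(-x_a,0,0).
\end{equation}

\emph{Step 3: a run of the controller.} Start at $x(0)=(-d_1,\sqrt{6D+4},1)$. In round $j=1,2,\dots$, connect the controller to
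\begin{equation}\label{run}
\dot x_a=-(x_a+\psi+\dot\psi)+u,\qquad
q\dot q=y^\top(x_a+\psi+\dot\psi)-\sup_{\theta\in\mathcal{D}_j}y^\top\theta,\qquad
\dot z=-z,
\end{equation}
where $\psi(t)$ is a smooth path, chosen below, with $\psi(0)=d_1$. The signal $\pi=x_a+\psi$ obeys $\dot\pi=u-\pi$ and $\pi(0)=0$. Hence $\pi\in U$ and $|\dot\pi|\le D$. As long as $q\ge1$,
\begin{equation}\label{Ndot}
\dot N=\inf_{\theta\in\mathcal{D}_j}y^\top(u-\theta),\qquad|\dot N|\le D.
\end{equation}

Round $j$ begins with a \emph{waiting phase}, in which $\psi=d_j$. Here $|x_a|\le D$, so $y=0$ and $q$ is constant. The phase ends at the first instant $t_j$, if there is one, at which $\mathbf n_j^\top(u-d_j)\ge-\eta_j/4$.

A \emph{pumping phase} of length $\ell_j=c_0\eta_j^{1/\alpha}$ follows, where $c_0\in(0,1]$ satisfies $\varepsilon c_0^\alpha\le\frac14$ and $Dc_0\le\frac14$. By \eqref{lim} and \eqref{sep}, throughout this phase
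\begin{equation}\label{late}
\mathbf n_j^\top(u-\theta)\ge\eta_j/2\qquad(\theta\in\mathcal{D}_j).
\end{equation}
Let $\psi$ move along a segment from $d_j$ to $\pi(t_j)-3D\mathbf n_j$, rest there, and then move along a segment to $d_{j+1}$. Take it constant near both ends of the phase. Then $|x_a|\le4D$, and so $K\le3D$.

During the rest, $|x_a-3D\mathbf n_j|\le D\ell_j\le D$. Hence $y=x_a/|x_a|$ and $|y-\mathbf n_j|\le\ell_j$. By \eqref{Ndot} and \eqref{late},
\[
\dot N\ge\eta_j/2-D\ell_j\ge\eta_j/4.
\]
Outside the rest, $\dot N\ge-D$. Make the time outside the rest so short that, during the phase, $N$ never falls by more than $1$ and gains at least $\eta_j\ell_j/8=c_0\eta_j^p/8$ in total. Since $N(0)=3D+2$, we then have $q^2/2=N-K\ge1$. So $q$ remains above $1$ and the run is well defined.

There are two cases.
\begin{enumerate}[label=(\alph*)]
\item Some waiting phase $j$ never ends. Put $d=d_j$.
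\item Every round ends. Put $d=0$. By \eqref{sep}, $\sum\ell_j\ge\sum\eta_j\ell_j=\infty$, so the run lasts for all time and $q(t)\to\infty$.
\end{enumerate}
In both cases $x(t)\not\to0$, and $d\in\mathcal{D}_i$ for every pumping phase $i$ that takes place.

\emph{Step 4: a damping matrix that produces the run.} Along the run, define
\[
f(t)=J\nabla\Ham+G(u-d)-\dot x.
\]
By \eqref{run} the input $u$ cancels from $f$. Moreover $y=0$ near each instant at which the round changes. Thus $f$ is locally Lipschitz. By \eqref{Ndot} and the choice of $d$,
\[
\nabla\Ham^\top f=y^\top(u-d)-\dot N+z^2\ge z^2>0.
\]
So $B(t)=ff^\top/(\nabla\Ham^\top f)$ is locally Lipschitz, symmetric and positive semi-definite, and $B\nabla\Ham=f$.

In case (a), \eqref{flat} gives $f=\col(0,0,z)$ throughout the last waiting phase, so $B$ is constant there. Let $\bar t(q)$ be the constant function equal to the starting time of that phase. In case (b), since $q(t)\to\infty$, there is a locally Lipschitz function $\bar t:\R\to[0,\infty)$ with $\bar t(q(t))\ge t$ for all $t$. Let $\Gamma$ be the closure of the trajectory, and set
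\[
R(x)=B\Big(-\log\min\big\{1,\max\{z,e^{-\bar t(q)}\}\big\}\Big)+\dist(x,\Gamma)\,I.
\]
This matrix is locally Lipschitz, symmetric and positive semi-definite. As $z(t)=e^{-t}$, we have $R(x(t))=B(t)$ in both cases. The run is therefore a solution of \eqref{plant} in closed loop with the controller, which proves (ii).

\emph{Step 5: proof of (i).} The dissipation $\norm{\nabla\Ham}_R^2$ is positive on the trajectory and outside $\Gamma\cup\{0\}$. In case (b) the trajectory is closed, so the dissipation vanishes only at $0$.

In case (a) it can also vanish at limit points of the run. In the last waiting phase, $\dot x_a=-x_a+u-d_j$ and $\mathbf n_j^\top(u-d_j)<-\eta_j/4$. So every limit point satisfies
\[
q>1,\qquad|x_a|\le D,\qquad\mathbf n_j^\top x_a\le-\eta_j/4.
\]
By \eqref{flat}, a solution with $u\equiv d$ and $R\nabla\Ham\equiv0$ obeys $\dot x_a=-x_a$ in this set, so it cannot remain there. In both cases LaSalle's principle gives (i).
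\end{proof}

\begin{cor}
Fix $m$, $U$, $\varepsilon$ and $\alpha$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and every pair $(J,\Ham)$ satisfying Assumption~\ref{a:gr}, one controller solves the problem for all $R$ for which Assumption~\ref{a:det} holds.
\item $\alpha(m-1)\le2$.
\end{enumerate}
In particular, under a rate limit, (i) holds if and only if $m\le3$.
\end{cor}

\begin{proof}
Combine Propositions~\ref{p:A} and~\ref{p:neg}.
\end{proof}

\begin{rem}
Propositions~\ref{p:stab}, \ref{p:A} and~\ref{p:B} allow the input to start at any point of $\inter U$. With this freedom, Assumption~\ref{a:gr} cannot simply be omitted, even if $R$ and $d$ are known. Take $x=(x_a,q)\in\R^2$, $g=1+q^2$, $\beta=gx_a$, and
\[
\Ham=\tfrac12(\beta^2+q^2),\qquad J_{au}=q^2-\beta^2,\qquad R=0.
\]
With $e=u-d$, the plant is $\dot\beta=g(J_{au}q+e)$, $\dot q=-gJ_{au}\beta$, $y=g\beta$, and Assumption~\ref{a:det} holds.

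While $e>0$, the region $\{q\le\beta\le2q,\ 15q^3>D\}$ is forward invariant. Indeed $\dot q\ge0$ there, $\dot\beta-\dot q=ge>0$ on $\beta=q$, and $\dot\beta-2\dot q=g(e-15q^3)<0$ on $\beta=2q$. In this region $\varrho=\sqrt{2\Ham}$ satisfies $\dot\varrho=g\beta e/\varrho\ge e\varrho^2/8$. If $u(0)>d$, then \eqref{lim} keeps $e\ge e(0)/2$ for a time that does not depend on $x(0)$. For large $\varrho(0)$, every admissible input therefore leads to finite escape.
\end{rem}

\section{Rigid manipulator}

The example of \citet{F18} is a planar manipulator with two revolute joints under energy-shaping control. Its angles are $x_u=q$, its momenta are $x_a=M(q)\dot q$, and
\[
\Ham=\tfrac12\norm{x_a}^2_{M^{-1}(q)}+\tfrac12\norm{q-q_d}^2_{K_p},\qquad
J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad
R=\begin{bmatrix}R_{aa}(x)&0\\0&0\end{bmatrix}.
\]
Here $K_p>0$, the inertia satisfies $m_0I\le M(q)\le m_1I$ with $m_0>0$, and $R_{aa}\ge0$ collects the injected and physical damping. The limits \eqref{lim} apply to the added input $u$, not to the energy-shaping feedback already contained in the model.

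The output is $y=\dot q$. If $y\equiv0$ and $u\equiv d$, then $x_a\equiv0$ and $K_p(q-q_d)\equiv0$, so Assumption~\ref{a:det} holds for every $R_{aa}$. Since $|y|^2\le2\Ham/m_0$, Assumption~\ref{a:gr} holds with $\Phi(h)=\sqrt{2m_0}\,(\sqrt{1+h}-1)$ for $h\ge0$.

Suppose first that the damping includes quadratic drag, $R_{aa}=K_d+c_d|\dot q|I$, where $K_d\ge0$ is known and $0<c_d\le\bar c_d$. No gain satisfies \eqref{oldbound}. However, Assumption~\ref{a:r} holds with $r=\lambda_{\max}(K_d)+\bar c_d\sqrt{1+|\dot q|^2}$. For the limits $|u_i|\le\bar u_i$, the controller \eqref{new} reads
\[
u_i=\bar u_i\coth(\bar u_i\xi_i)-\frac1{\xi_i},\qquad
\dot\xi=-\phi\,\dot q-\nabla S(w_c),\qquad
\dot x_c=-K_p(q-q_d)+\kappa\nabla S(w_c),
\]
with $u_i=0$ at $\xi_i=0$. By Proposition~\ref{p:stab}, it is globally asymptotically stabilising whenever $|d_i|<\bar u_i$ for each $i$, and a small $\nu$ meets any prescribed rate limit.

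If nothing is known about $R_{aa}$, Proposition~\ref{p:A} applies because $m=2$. Since $G^\top\nabla^2\Ham\,G=M^{-1}$, Proposition~\ref{p:B} gives global convergence under the same limits for any number of joints.

\section{Conclusion}

Constant matched disturbances in the interior of the input set can be rejected globally under magnitude and rate limits, for detectable pH systems with a radially unbounded Hamiltonian and a growth condition on the output. Any state-dependent bound on the actuated damping permits a smooth design that keeps the pH form and is globally asymptotically stable. Without a bound, global convergence remains possible for all such plants with at most three inputs, and for those of relative degree one with any number of inputs. With four or more inputs, there are plants for which some prior knowledge of the damping is indispensable.

\end{document}
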